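# A Hyperbolicity Theorem for Log-Polynomial Barrier Functions with Rational Conjugate Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

We call $F=-\sum_i a_i\log p_i$ a *log-polynomial barrier* for a proper convex cone $K$ if the weights $a_i$ are positive, the homogeneous polynomials $p_i$ are positive on $\operatorname{int}K$, and their product vanishes on $\partial K$. We call its conjugate $F_*$ *explicit* if $\nabla F_*$ is a rational map. Matsukawa and Yoshise designed a purely primal algorithm for cones, such as the doubly nonnegative cone, that have a simple barrier but no convenient dual description. We ask when a log-polynomial barrier can avoid this difficulty. We prove that an explicit conjugate forces both $K$ and its dual cone $K^*$ to be hyperbolicity cones. For $F=-\log p$, the conjugate is explicit if and only if $p$ is hyperbolic and $F_*$ is a difference of two hyperbolic barriers. We deduce that $F$ and $F_*$ are both log-polynomial exactly when $K$ is symmetric and $F$ is a positive multiple of a self-scaled barrier. We also show that if $p$ is squarefree and the conjugate is explicit, then $p$ has degree one along some extreme ray of $K$.

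## 1 Introduction

Consider the conic optimization problem

$$
\text{Minimize }\langle c,x\rangle\quad\text{subject to }Ax=b,\ x\in K,
$$

where $K\subset\mathbb R^n$, $n\ge2$, is a proper cone, that is, closed, convex, pointed and with nonempty interior. A *boundary polynomial* for $K$ is a real homogeneous polynomial that is positive on $\operatorname{int}K$ and zero on $\partial K$. A *log-polynomial barrier* is a function

$$
F(x)=-\sum_i a_i\log p_i(x),\qquad a_i>0, \tag{1}
$$

where the $p_i$ are homogeneous polynomials, positive on $\operatorname{int}K$, whose product is a boundary polynomial. We do not assume that $F$ is self-concordant, or even convex. Its conjugate is

$$
F_*(s):=\sup\{-\langle s,x\rangle-F(x)\mid x\in\operatorname{int}K\}. \tag{2}
$$

We say that $F_*$ is *explicit* if $\nabla F_*$ agrees with a rational map on a nonempty open subset of $\operatorname{int}K^*$.

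Matsukawa and Yoshise [18] considered nonsymmetric cones that have a known barrier but whose dual cone is not explicit. Their main example is the doubly nonnegative cone (DNN cone), whose standard barrier has the form (1). The same difficulty motivates later work that computes conjugates numerically [15] or avoids them [22, 26]. It does not affect all cones, however.

- On a symmetric cone, a self-scaled barrier and its conjugate both have the form (1) [13, 20].
- For positive semidefinite matrices with a chordal sparsity pattern, the conjugate of $-\log\det$ is an explicit signed sum of log-determinants [2], although the cone is usually nonsymmetric.

The question of when $F_*$ is explicit also arises in two other fields. In algebraic geometry, $p$ is called *homaloidal* if $\nabla\log p$ is birational. Such polynomials have been classified for plane curves [7], hyperplane arrangements [6] and hypersurfaces with isolated singularities [14]. In statistics, $-\nabla F_*$ is the maximum likelihood estimator of a linear concentration model [25], or more generally of a hyperbolic exponential family [19]. Rational estimators of Gaussian models were characterized by a nonlinear differential equation in [1].

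We prove the following results in every dimension and with no assumption on singularities.

**(i)** If a log-polynomial barrier has an explicit conjugate, then $K$ and $K^*$ are both hyperbolicity cones. If $F=-\log p$, then $F_*=-\log q_++\log q_-$ with hyperbolic polynomials $q_\pm$ (Theorem 4.3 and Corollary 4.4).

**(ii)** The functions $F$ and $F_*$ are both log-polynomial barriers if and only if $K$ is symmetric and $F$ is a positive multiple of a self-scaled barrier (Theorem 4.6).

**(iii)** If $p$ is a squarefree boundary polynomial and $-\log p$ has an explicit conjugate, then $p$ has degree one along some extreme ray of $K$ (Theorem 5.4).

In (i), hyperbolicity of the primal cone is a conclusion and not a hypothesis.

The closest result to (ii) that we know is due to Nesterov and Tunçel [21]. They showed that a barrier is self-scaled if it and its conjugate both have negative curvature. We derive the required positivity from algebraic hypotheses alone, and then finish along their lines. Etingof, Kazhdan and Polishchuk [8] asked whether a polynomial whose multiplicative Legendre transform, here $\exp(-F_*)$ up to a constant, is again a polynomial must be a relative invariant of a prehomogeneous vector space. Kogiso and Sato [17] found counterexamples. By (ii), the answer is positive for boundary polynomials of proper cones.

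The proof of (i) takes a Laplace transform twice. Birationality forces the transform of $p^N$ over $K$ to be a product of powers of polynomials. Since a Laplace transform is holomorphic on a tube, the factors whose exponents vary with $N$ are hyperbolic. We then continue the formula to negative $N$ and transform back over $K^*$, which shows that $p$ is hyperbolic.

The link between Fourier and Legendre transforms comes from [8], and the rank computation in Section 3 is in the spirit of [5]. Laplace representations of negative powers of hyperbolic polynomials are classical [3]. Our main external tool is a theorem of Kashiwara [16].

Section 2 collects basic facts. Section 3 derives the product formula, and Section 4 proves (i) and (ii). Section 5 analyzes faces and proves (iii). Section 6 treats matrix cones, including the DNN cone, and Section 7 contains concluding remarks.

## 2 Basic properties of barriers and hyperbolic polynomials

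We extend the inner product bilinearly to $\mathbb C^n$ and write

$$
\phi:=-\nabla F,\qquad \psi:=-\nabla F_*,\qquad T_K:=\operatorname{int}K+i\mathbb R^n .
$$

The *degree* of the rational map $\phi$ is the number of complex preimages of a generic point.

**Lemma 2.1.** *Let $F$ be a log-polynomial barrier.*

*(i) For $s\in\operatorname{int}K^*$, the supremum in (2) is attained, and every maximizer satisfies $\phi(x)=s$. The function $F_*$ is continuous on $\operatorname{int}K^*$ and tends to $+\infty$ at every point of $\partial K^*$.*

*(ii) If $F_*$ is explicit, then $\phi$ is birational with inverse $\psi$.*

*Proof.* (i): The function $\exp(-F(x)-\langle s,x\rangle)$ vanishes on $\partial K$ and at infinity, so it has an interior maximizer. As a supremum of affine functions, $F_*$ is convex and lower semicontinuous. It remains to show that $F_*=+\infty$ on $\partial K^*$.

Let $s\in\partial K^*$. Choose $0\ne z\in K$ with $\langle s,z\rangle=0$, and let $x\in\operatorname{int}K$. The line $x+\mathbb Rz$ meets $\partial K$, so some $p_i$ is nonconstant on it. Hence $F(x+Tz)\to-\infty$ as $T\to+\infty$, and $F_*(s)=+\infty$.

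(ii): Where $F_*$ is differentiable, $\psi(s)$ is the maximizer. Thus $\phi$ has a rational right inverse. A rational self-map of $\mathbb C^n$ with a rational right inverse is birational. ∎

**Proposition 2.2** ([10]; see [6] for integer weights). *The degree of $\sum_i a_i\nabla\log p_i$ does not depend on the positive weights $a_i$.*

Let $C$ be a proper cone. A real homogeneous polynomial $h$ is *hyperbolic on $C$* if it is positive on $\operatorname{int}C$ and $\zeta\mapsto h(y+\zeta e)$ has only real roots for all $y\in\mathbb R^n$ and $e\in\operatorname{int}C$. Its *hyperbolicity cone* $C_h$ is the closure of the component of $\{h\ne0\}$ containing $\operatorname{int}C$. We call $-\log h$ a hyperbolic barrier, and allow $h$ to be constant.

The *multiplicity* $m_h(z)$ is the order of vanishing of $h$ at $z$, and the *rank* is $r_h(z):=\deg h-m_h(z)$. The *localization* $h_z$ is the lowest homogeneous part of $y\mapsto h(z+y)$. By homogeneity,

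$$
h(y+Tz)=T^{r_h(z)}h_z(y)+\text{lower powers of }T. \tag{3}
$$

So the rank is the degree of $h$ in the direction $z$.

**Proposition 2.3** ([3, 11, 12, 23, 24]). *A complex homogeneous polynomial has no zero in $T_C$ if and only if it is a nonzero multiple of a polynomial hyperbolic on $C$. If $h$ is hyperbolic on $C$, then the following hold.*

*(i) The cone $C_h$ is convex. Its lineality space consists of the directions along which $h$ is constant.*

*(ii) For real $y$ and $e\in\operatorname{int}C$, the polynomial $h(y+\zeta e)$ vanishes to order exactly $m_h(y)$ at $\zeta=0$.*

*(iii) The function $-\log h$ is convex and self-concordant, and $\langle\nabla^2(-\log h)(x)u,v\rangle\ge0$ for $x\in\operatorname{int}C$ and $u,v\in C$.*

*(iv) Every face of $C_h$ is exposed. The multiplicity is constant on the relative interior of a face and strictly larger on its relative boundary.*

*(v) For $z\in C_h$, the localization $h_z$ is hyperbolic on $C$, with hyperbolicity cone $\operatorname{cl}(C_h+\mathbb Rz)$.*

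Suppose that $p$ is hyperbolic with cone $K$ and that $F=-\log p$. For $x\in\operatorname{int}K$ and $0\ne z\in K$, we have $p(x+\zeta z)=p(x)\prod_j(1+\mu_j\zeta)$ with $\mu_j\ge0$ and $\sum_j\mu_j=\langle\phi(x),z\rangle>0$. Together with (iii), this gives, for $u\in K$,

$$
p(x+u)\ge p(x),\qquad
\langle\phi(x+u),z\rangle\le\langle\phi(x),z\rangle,\qquad
x-\frac{z}{\langle\phi(x),z\rangle}\in K. \tag{4}
$$

## 3 A product formula for the Laplace transform

For a boundary polynomial $p$ of degree $d$ and a real number $N\ge0$, define

$$
Z_N(s):=\int_K p(x)^N\exp(-\langle s,x\rangle)\,dx,\qquad s\in T_{K^*}.
$$

This function is holomorphic, positive on $\operatorname{int}K^*$ and homogeneous of degree $-dN-n$. It satisfies

$$
|Z_N(s)|\le Z_N(\operatorname{Re}s). \tag{5}
$$

In the rest of this section we assume that $p$ is homaloidal, and $\psi$ denotes the rational inverse of $\nabla\log p$.

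Let $\mathbb D$ be the ring of differential operators in $x$ with complex polynomial coefficients. It acts on the formal power $p^N$, where $N$ is an indeterminate. The Euler operator $E=\sum_i x_i\partial_i$ satisfies $Ep^N=dNp^N$, so $\mathbb D[N]p^N=\mathbb Dp^N$. Let $J\subset\mathbb D$ be the annihilator of $p^N$, and let $I\subset\mathbb C[x,\xi]$ be the ideal of principal symbols of $J$.

**Proposition 3.1** (Theorem 5.3 of [16]). *The characteristic variety of $\mathbb D[N]p^N$, that is, the zero set of $I$, is*

$$
\Lambda:=\operatorname{cl}\{(x,\lambda\nabla p(x))\mid p(x)\ne0,\ \lambda\in\mathbb C\}.
$$

**Lemma 3.2.** *(i) For each $i$ there are polynomials $A_i,B_i$, not both zero, such that*

$$
\big(A_i(\partial,N)x_i+B_i(\partial,N)\big)p^N=0.
$$

*(ii) There are an integer $k\ge1$, a homogeneous polynomial $Q\ne0$ and polynomials $C_{\alpha\gamma}$ such that*

$$
Q(\partial)x^\alpha p^N=\sum_{|\gamma|<k}C_{\alpha\gamma}(\partial,N)x^\gamma p^N\qquad(|\alpha|=k).
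$$

*Proof.* Since $p$ is homogeneous, $J$ is graded when $x_i$ has weight $1$ and $\partial_i$ has weight $-1$. In an operator of fixed weight, the terms of highest order are exactly those of highest degree in $x$. Hence $I$ is homogeneous separately in $x$ and in $\xi$. Moreover, each bihomogeneous element of $I$ of degree $k$ in $x$ lifts to an operator in $J$ whose remaining terms have degree less than $k$ in $x$.

Let $\mathcal A:=\mathbb C(\xi)[x]/I\,\mathbb C(\xi)[x]$, graded by degree in $x$. We claim that its projective scheme is the reduced point $[\psi(\xi)]$.

The variety $\Lambda$ is irreducible of dimension $n+1$, so $\Lambda\cap\{p(x)=0\}$ has dimension at most $n$. The fiber of this intersection over a generic $\xi$ is therefore finite. It is also invariant under scaling of $x$, so it is contained in $\{0\}$.

On $\{p\ne0\}$, we use the elements $\xi_j\partial_ip-\xi_i\partial_jp$ of $I$. They define the generic fiber of the birational map $[x]\mapsto[\nabla p(x)]$, which is the reduced point $[\psi(\xi)]$. This point belongs to the fiber of $\Lambda$, and the claim follows. Consequently $\dim\mathcal A_k=1$ for all large $k$.

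(i): Put $\mathcal M_k:=\sum_{|\alpha|\le k}\mathbb C[\partial]x^\alpha p^N$. By the first paragraph, $\mathbb C(\partial)\otimes_{\mathbb C[\partial]}(\mathcal M_k/\mathcal M_{k-1})$ is a quotient of $\mathcal A_k$. So $\mathcal M_k$ has rank at most $k+O(1)$ over $\mathbb C[\partial]$.

Since $Nx^\alpha p^N=d^{-1}x^\alpha Ep^N$, we have $N\mathcal M_k\subset\mathcal M_{k+1}$. The $2k$ elements $N^jp^N$ and $N^jx_ip^N$, $0\le j<k$, thus lie in $\mathcal M_k$. For large $k$ they are linearly dependent over $\mathbb C[\partial]$, which gives (i).

(ii): Since $\langle\xi,\psi(\xi)\rangle=d\ne0$, the element $\langle\xi,x\rangle^k$ spans $\mathcal A_k$ for large $k$. Clearing denominators and taking a homogeneous component in $\xi$, we obtain bihomogeneous relations

$$
Q(\xi)x^\alpha-a_\alpha(\xi)\langle\xi,x\rangle^k\in I\qquad(|\alpha|=k).
$$

Hence $\big(Q(\partial)x^\alpha-a_\alpha(\partial)E^k\big)p^N\in\mathcal M_{k-1}$. Now use $E^kp^N=(dN)^kp^N$. ∎

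For $P\in\mathbb D[N]$, let $\widehat P$ be its image under $x_i\mapsto-\partial/\partial s_i$ and $\partial_i\mapsto s_i$. If $Pp^N=0$, then integration by parts gives $\widehat PZ_N=0$ for large $N$, because $p$ vanishes on $\partial K$. By analyticity in $N>0$ and continuity at $0$, this holds for all $N\ge0$.

**Lemma 3.3.** *There is a one-form $\omega$ in $s$, with coefficients in $\mathbb R(s,N)$, whose specialization $\omega_N$ equals $dZ_N/Z_N$ for every $N\ge0$. For every real $N$ at which $\omega_N$ is defined, the following hold.*

*(i) The form $\omega_N$ is closed and invariant under scaling of $s$, and $\langle\omega_N(s),s\rangle=-dN-n$.*

*(ii) Every local solution of $dV=V\omega_N$ satisfies $\widehat PV=0$ for all $P\in\mathbb D[N]$ that annihilate the formal power $p^N$.*

*(iii) Along an irreducible hypersurface not contained in $\{Q=0\}$, the form $\omega_N$ has at most a simple pole, with a nonnegative integer residue.*

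*Proof.* Lemma 3.2(i) gives $A_i(s,N)\,\partial Z_N/\partial s_i=B_i(s,N)Z_N$. Since $Z_N>0$ on $\operatorname{int}K^*$, we have $A_i\ne0$, and $B_i/A_i$ is a real rational function. After cancelling common factors, $A_i(\cdot,N)$ does not vanish identically for any $N\ge0$, because $B_i(\cdot,N)$ would then vanish as well. Put $\omega:=\sum_i(B_i/A_i)\,ds_i$.

If $dV=V\omega_N$, then $\widehat PV$ is $V$ times a polynomial in $s$, $N$, the coefficients of $\omega$ and their derivatives. So (i) and (ii) are identities between rational functions of $(s,N)$. They hold for $N>0$, and hence identically.

By (ii) and Lemma 3.2(ii), the vector $Y$ of derivatives of $V$ of order less than $k$ satisfies linear equations $\partial Y/\partial s_i=M_i(s)Y$, with $M_i$ holomorphic on $\{Q\ne0\}$. Take a ball contained in $\{Q\ne0\}$ and a nonzero local solution $V$ near one of its points. Solving these equations along segments extends $V$ holomorphically to the whole ball. There $\omega_N=dV/V$, which proves (iii). ∎

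**Lemma 3.4.** *For $N\ge0$, all poles of $\omega_N$ are simple. Along a hypersurface that meets $T_{K^*}$, the residue is a nonnegative integer.*

*Proof.* Let $\{h=0\}$ be an irreducible component of the polar set. By scaling invariance, $h$ is homogeneous. If $h$ has a zero in $T_{K^*}$, both assertions follow because $Z_N$ is holomorphic there.

Otherwise we may take $h$ to be hyperbolic on $K^*$. Suppose that the pole has order $l\ge2$. For generic $e\in\operatorname{int}K^*$ and $y\in\mathbb R^n$, consider

$$
u(\zeta):=Z_N\big(-i(y+\zeta e)\big),\qquad\operatorname{Im}\zeta>0.
$$

Then $u'/u=\langle\omega_N(y+\zeta e),e\rangle$ is a real rational function. By hyperbolicity of $h$, it has a pole of order $l$ at a real point $\zeta_0$. So for some real $c\ne0$ and each $\theta\in(0,\pi)$,

$$
\log|u(\zeta_0+\rho\exp(i\theta))|=\big(c\cos((l-1)\theta)+o(1)\big)\rho^{1-l}\qquad(\rho\downarrow0).
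$$

We can choose $\theta$ so that the leading coefficient is positive. But (5) gives $|u(\zeta)|\le Z_N(e)(\operatorname{Im}\zeta)^{-dN-n}$, a contradiction. ∎

Recall that a closed rational one-form on $\mathbb C^n$ with simple poles equals $\sum_j\ell_j\,dh_j/h_j+dg$, with constant residues $\ell_j$ and polynomials $h_j,g$. If the form is invariant under scaling, then $dg=0$.

**Proposition 3.5.** *There are pairwise nonproportional irreducible polynomials $Q_j$, hyperbolic on $K^*$, and rational functions $\ell_j\in\mathbb R(N)$ with the following property. For all but finitely many real $N$, positive or negative, we have $\omega_N=dV_N/V_N$, where*

$$
V_N=R_N\prod_jQ_j^{\ell_j(N)} \tag{6}
$$

*and $R_N\ne0$ is a homogeneous polynomial whose degree does not depend on $N$.*

*Proof.* Let $h$ be an irreducible complex factor of $Q$. By Lemma 3.4, it occurs at most once in the denominator of $\omega$. The residue of $\omega_N$ along $h$ is constant on $\{h=0\}$. Evaluating it at one generic point shows that it is a rational function of $N$.

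If $h$ has a zero in $T_{K^*}$, this function takes nonnegative integer values for all but finitely many $N>0$. It is therefore a constant nonnegative integer.

Let the $Q_j$ be the remaining factors of $Q$, normalized to be hyperbolic on $K^*$, and let $\ell_j(N)$ be their residues. These are real, because the real points of $\{Q_j=0\}$ are Zariski dense in it.

By Lemma 3.3(iii), all other poles of $\omega_N$ are simple with nonnegative integer residues. This gives (6). Finally,

$$
\deg R_N=-dN-n-\sum_j\ell_j(N)\deg Q_j .
$$

This rational function is an integer for all but finitely many real $N$, so it is constant. ∎

## 4 Hyperbolicity of the primal and dual cones

Let $p$ be a boundary polynomial of degree $d$ and $F=-\log p$. We first let $N\to+\infty$.

**Lemma 4.1.** *Let the $Q_j$ be finitely many pairwise nonproportional irreducible real polynomials, positive on $\operatorname{int}K^*$. Suppose that, for all large $N$, the function $Z_N$ has the form (6) with real exponents and with $\deg R_N$ bounded. Then there are real numbers $c,\beta_j$ such that*

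$$
F_*=c-\sum_j\beta_j\log Q_j\quad\text{on }\operatorname{int}K^*, \tag{7}
$$

*and $\ell_j(N)/N\to-\beta_j$ along a sequence $N\to+\infty$.*

*Proof.* By homogeneity,

$$
Z_N(s)=N^{dN+n}\int_K\big(p(x)\exp(-\langle s,x\rangle)\big)^Ndx.
$$

The $L^N$ norm of a bounded integrable continuous function tends to its supremum. Hence, for $s,s'\in\operatorname{int}K^*$,

$$
\frac1N\log\frac{Z_N(s)}{Z_N(s')}\longrightarrow F_*(s)-F_*(s').
$$

Choose a sequence along which $R_N/\|R_N\|$ converges to a polynomial $R\ne0$. If $R(s)R(s')\ne0$, then the factor $R_N$ does not contribute to the limit, and

$$
\sum_j\frac{\ell_j(N)}N\log\frac{Q_j(s)}{Q_j(s')}\longrightarrow F_*(s)-F_*(s').
$$

The functions $1$ and $\log Q_j$ are linearly independent on every open set. So each $\ell_j(N)/N$ converges, and (7) follows by continuity. ∎

Next we let $N\to-\infty$.

**Lemma 4.2.** *A homaloidal boundary polynomial for $K$ is hyperbolic on $K$.*

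*Proof.* Use the notation of Proposition 3.5. Lemma 4.1 applies. Since $\ell_j$ is rational, we have

$$
\ell_j(N)=-\beta_jN+O(1)\qquad\text{as }N\to-\infty\text{ as well}. \tag{8}
$$

Put $q:=\prod_jQ_j$. By (7) and Lemma 2.1(i), $q$ vanishes on $\partial K^*$. The function $\exp(-F_*)$, extended by zero, is continuous on $K^*$. It is semialgebraic, because $\exp F_*(s)$ is a constant multiple of $\max\{p(x)\mid x\in K,\ \langle s,x\rangle=1\}$.

The Łojasiewicz inequality [4, Corollary 2.6.7] now gives $C,\theta>0$ such that

$$
\exp(-F_*(s))\le Cq(s)^\theta\qquad(s\in K^*,\ \|s\|\le1).
$$

Every derivative of $V_N$ of order at most $d$ is a polynomial times $\prod_jQ_j^{\ell_j(N)-d}$. By (7) and (8), it is $O(q^{\theta|N|-C_0})$ on bounded subsets of $\operatorname{int}K^*$, where $C_0$ does not depend on $N$.

Fix a negative integer $N$ with $|N|$ sufficiently large. Then $V_N$, extended by zero outside $\operatorname{int}K^*$, is a nonzero homogeneous function of class $C^d$ on $\mathbb R^n$. Lemma 3.3(ii), applied to $P=p\,\partial_i-N\partial_ip$, shows that

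$$
p(-\partial_s)(s_iV_N)-N(\partial_ip)(-\partial_s)V_N=0\quad\text{on }\mathbb R^n. \tag{9}
$$

The function

$$
L(x):=\int_{K^*}V_N(s)\exp(-\langle s,x\rangle)\,ds
$$

is holomorphic on $T_K$. It is not identically zero, because the Laplace transform is injective. Integration by parts turns (9) into $p\,\partial_iL=N(\partial_ip)L$.

Hence $p^{|N|}L$ is constant on $T_K$, and the constant is nonzero. So $p$ has no zero in $T_K$, and Proposition 2.3 completes the proof. ∎

Combining these lemmas gives the main theorem.

**Theorem 4.3.** *Let $p$ be a boundary polynomial for a proper cone $K$, and let $F=-\log p$. The following are equivalent.*

*(a) The conjugate $F_*$ is explicit.*

*(b) The polynomial $p$ is homaloidal.*

*(c) For all large $N$, the function $Z_N$ is a polynomial of bounded degree times a product of real powers of finitely many fixed polynomials that are positive on $\operatorname{int}K^*$.*

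*(d) The polynomial $p$ is hyperbolic with cone $K$, and*

$$
F_*=-\log q_++\log q_-\quad\text{on }\operatorname{int}K^*,
$$

*where $q_+$ and $q_-$ are hyperbolic on $K^*$ and the hyperbolicity cone of $q_+$ is $K^*$.*

*Proof.* Lemma 2.1, Proposition 3.5 and Lemma 4.1 give (a)⇒(b)⇒(c)⇒(a). Clearly (d)⇒(a).

Assume (b). Lemma 4.2 shows that $p$ is hyperbolic, and its cone is $K$ because it vanishes on $\partial K$. Formula (7) holds with the hyperbolic polynomials $Q_j$ of Proposition 3.5.

We also have $F_*(s)=\log p(\psi(s))-d$, so $\exp(-F_*)$ is rational. The $\beta_j$ are therefore integers. Collect the positive and negative exponents into $q_+$ and $q_-$, absorbing the constant. Since $F_*\to+\infty$ at $\partial K^*$, the polynomial $q_+$ vanishes there, so its cone is $K^*$. ∎

**Corollary 4.4.** *Suppose that a log-polynomial barrier (1), with arbitrary positive real weights, has an explicit conjugate. Then every $p_i$ is hyperbolic on $K$, and both $K$ and $K^*$ are hyperbolicity cones. In particular, all faces of both cones are exposed. Moreover, the universal barrier $\log\int_K\exp(-\langle s,x\rangle)\,dx$ of $K^*$ has a rational gradient.*

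*Proof.* By Lemma 2.1 and Proposition 2.2, $\prod_ip_i$ is homaloidal. Apply Theorem 4.3, Proposition 2.3, and Lemma 3.3 with $N=0$. ∎

The denominator $q_-$ cannot be omitted, as the following Schur complement construction shows.

**Example 4.5.** Let $A_1,\dots,A_m$ be positive semidefinite matrices with positive definite sum, and put $A(s):=\sum_is_iA_i$. The polynomial $p(t,u,x)=\prod_i(tx_i-u^TA_iu)$ is a boundary polynomial for the closure of $\{t>0,\ tx_i>u^TA_iu\text{ for all }i\}$. Maximizing first in $x$, then in $u$ and then in $t$, we find, up to a constant,

$$
F_*(\tau,v,s)=-\sum_i\log s_i-m\log\det\begin{pmatrix}\tau&v^T/2\\ v/2&A(s)\end{pmatrix}+m\log\det A(s).
$$

We now determine when the denominator is absent.

**Theorem 4.6.** *Let $F$ be a log-polynomial barrier for a proper cone $K$. Then $F_*$ is a log-polynomial barrier for $K^*$ if and only if $K$ is symmetric and*

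$$
F=c-\sum_jc_j\log{\det}_j,\qquad c_j>0, \tag{10}
$$

*where the $\det_j$ are the determinants of the simple ideals of a Euclidean Jordan algebra with cone $K$.*

By [13], the functions (10) are exactly the positive multiples of self-scaled barriers.

*Proof.* Sufficiency is standard [13, 20]. For necessity, note that $F$ and $F_*$ have rational gradients. Corollary 4.4 shows that the polynomials in $F$ are hyperbolic on $K$. In particular $F$ is convex, so it is the conjugate of $F_*$. A second application shows that the polynomials in $F_*$ are hyperbolic on $K^*$.

Let $H(w):=\nabla^2F(w)$ for $w\in\operatorname{int}K$. Its inverse is $\nabla^2F_*(\phi(w))$. Proposition 2.3(iii), applied on both sides, gives

$$
H(w)K=K^*. \tag{11}
$$

Fix $e\in\operatorname{int}K$. By (11), $K$ is self-dual for the inner product defined by $H(e)$.

For $x\in\operatorname{int}K$, the function $w\mapsto\langle\phi(w),x\rangle+\langle\phi(e),w\rangle$ tends to $+\infty$ at infinity. It also does so at $\partial K$, by the last relation in (4) applied to $\prod_ip_i$. At a minimizer we have $H(w)x=\phi(e)=H(e)e$. So the automorphism $H(e)^{-1}H(w)$ of $K$ sends $x$ to $e$, and $K$ is symmetric.

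Let $x\in T_K$ and $0\ne z\in K$. All roots of the polynomials $\zeta\mapsto p_i(x+\zeta z)$ have negative real part. At least one of these polynomials is nonconstant, by (3) and Proposition 2.3(i), (v). Hence $\operatorname{Re}\langle\phi(x),z\rangle>0$, and $\phi$ maps $T_K$ into $T_{K^*}$.

Thus $\sigma:=H(e)^{-1}\phi$ is a holomorphic self-map of $T_K$ with $\sigma(e)=e$ and $\sigma'(e)=-I$. Give $\mathbb R^n$ the Euclidean Jordan algebra structure with cone $K$ and unit $e$. The inversion $x\mapsto x^{-1}$ is an automorphism of $T_K$ with the same two properties [9, Chapter X]. Since $T_K$ is biholomorphic to a bounded domain, Cartan's uniqueness theorem gives $\phi(x)=H(e)x^{-1}$.

The poles of $\phi$ are therefore exactly the hypersurfaces $\{\det_j=0\}$. As all weights in (1) are positive, the $\det_j$ are the irreducible factors of $\prod_ip_i$. This proves (10). ∎

## 5 Analysis of the faces

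In this section, $p$ is a homaloidal boundary polynomial of degree $d$ for $K$, and $F=-\log p$. We write $\operatorname{ri}$ for the relative interior. By Theorem 4.3, $p$ is hyperbolic and $\psi$ is regular on $\operatorname{int}K^*$. The rational identity $\psi\circ\phi=\mathrm{id}$ then gives

$$
x\in\mathbb R^n,\quad p(x)\ne0,\quad\phi(x)\in\operatorname{int}K^*\quad\Longrightarrow\quad x\in\operatorname{int}K. \tag{12}
$$

The first lemma is a form of the known behavior of hyperbolic polynomials along faces (cf. [23]). We include a proof.

**Lemma 5.1.** *Let $G$ be a nonzero proper face of $K$, with span $W$ and multiplicity $m$ on $\operatorname{ri}G$. Let $p_G$ be the localization of $p$ at a point of $\operatorname{ri}G$. There is a boundary polynomial $p^G$ for $G$ such that*

$$
p(w+\epsilon y)=\epsilon^mp^G(w)p_G(y)+O(\epsilon^{m+1})\qquad(w\in W,\ y\in\mathbb R^n). \tag{13}
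$$

*For $z\in G$ and $w\in\operatorname{ri}G$, we have $r_{p^G}(z)=r_p(z)$ and $m_{p_z}(w)=m$.*

*Proof.* Since $\operatorname{ri}G$ is open in $W$, the polynomial $p$ vanishes to order at least $m$ on $W$. For $w\in\operatorname{ri}G$, the coefficient of $\epsilon^m$ is $p_w(y)$. By (3),

$$
\nabla\log p_w(y)=\lim_{T\to\infty}\phi(y+Tw)\qquad(y\in\operatorname{int}K).
$$

For $w,w'\in\operatorname{ri}G$, both $Cw-w'$ and $Cw'-w$ lie in $K$ when $C$ is large. By (4), the limit is therefore independent of $w$. So the $p_w$ are proportional, which gives (13). By Proposition 2.3(iv), (v), $p^G$ is a boundary polynomial.

Let $r=r_p(z)$ and $e\in\operatorname{int}K$. Clearly $r_{p^G}(z)\le r$. For $0<\epsilon<1$ and $T>0$, integrating the middle inequality of (4) gives

$$
\frac{p(w+\epsilon e+Tz)}{p(w+\epsilon e)}\ge\frac{p(w+e+Tz)}{p(w+e)}.
$$

The right side has degree $r$ in $T$. Letting $\epsilon\to0$, we see that $p^G(w+Tz)$ has degree exactly $r$.

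Finally, $p_z=D_z^rp/r!$, where $D_z$ is the directional derivative. Apply $D_z^r$ to (13) in the variable $w$. Since $D_z^rp^G(w)\ne0$, we obtain $m_{p_z}(w)=m$. ∎

We regard $p_G$ as a polynomial on the quotient of $\mathbb R^n$ by its lineality space. There it is a boundary polynomial for a proper cone, whose dual is $K^*\cap G^\perp$ by Proposition 2.3(v).

**Lemma 5.2.** *Both $p^G$ and $p_G$ are homaloidal.*

*Proof.* Take $s\in\operatorname{int}K^*$ and $c\in\operatorname{ri}(K^*\cap G^\perp)$, and put $x_T:=\psi(s+Tc)$ for $T>0$. Since $\langle s+Tc,x_T\rangle=d$, this rational curve is bounded as $T\to\infty$. Thus

$$
x_T=w+y/T+O(T^{-2}),\qquad w\in K\cap c^\perp=G.
$$

For generic $(s,c)$, the coefficients $w$ and $y$ are rational functions of $(s,c)$.

Fix $z\in\operatorname{ri}G$ and $e\in\operatorname{int}K$. By (4),

$$
x_T-\frac12\left(\frac z{\langle s,z\rangle}+\frac e{\langle s+Tc,e\rangle}\right)\in K.
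$$

Monotonicity of $p$ and (13) show that $T^mp(x_T)$ is bounded away from zero for large $T$. Hence $p^G(w)p_G(y)\ne0$.

We may therefore take logarithmic derivatives of (13) and pass to the limit in $\phi(x_T)=s+Tc$. This gives

$$
\nabla\log p^G(w)=s|_W,\qquad\nabla\log p_G(y)=c.
$$

Fixing a generic $s$ yields a rational right inverse of the second map. Fixing a generic $c$ and a generic affine section of $s\mapsto s|_W$ yields one for the first. ∎

The next lemma is the base of our induction.

**Lemma 5.3.** *Suppose that a nonempty relatively open subset of $\partial K\setminus\{0\}$ consists of points on extreme rays. If $n\ge3$, then $K$ is a second-order cone. For every $n\ge2$, there is $0\ne z\in K$ such that $r_p(z)\le m_p(y)$ for all $y\in\partial K$.*

*Proof.* We repeatedly use the following observation. Let $B$ be a closed cone in a subspace $S$, and suppose that $p$ vanishes on its boundary in $S$ but not on all of $B$. If $\langle s,\cdot\rangle$ is positive on $B\setminus\{0\}$, then $|p|\exp(-\langle s,\cdot\rangle)$ has a maximizer $x$ in the interior of $B$ in $S$, and $\phi(x)-s$ is orthogonal to $S$.

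Let $n=2$. Then $p$ is a product of real linear forms. If it had three distinct zero lines, then $K$ and an adjacent sector $B$ would form a pointed convex cone, and the observation would contradict (12). So $p=x_1^{m_1}x_2^{m_2}$ in suitable coordinates, and one of the coordinate rays has the required rank.

Let $n\ge3$. Shrink the given open set to a smooth piece of $\{f=0\}$, where $f$ is an irreducible factor of $p$. Distinct rays of this piece have distinct normal rays, because the piece consists of extreme rays. The normals thus fill a subset of $\partial K^*$ of dimension $n-1$. So the projective dual of $\{f=0\}$ is a hypersurface $\{f^*=0\}$, where $f^*$ divides $q_+$ and is hyperbolic on $K^*$.

By Proposition 2.3(ii), the gradient of $f^*$ at a smooth real zero lies in $K\cup-K$. By projective biduality, every real point in a dense Zariski-open subset of $\{f=0\}$ therefore lies in $\partial K\cup-\partial K$.

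A generic real plane through an interior point of $K$ meets $\{f=0\}$ in $\deg f$ distinct real lines, all meeting that subset. It meets $\partial K\cup-\partial K$ in two lines. Since $f$ is not linear, it is quadratic and vanishes on $\partial K$. Thus $K$ is the second-order cone of $f$.

Write $p=f^mg$ with $f\nmid g$, and let $L$ be the lineality space of $g$. Every boundary point has multiplicity at least $m$. It suffices to find $0\ne z\in L\cap\partial K$, since such a point has rank $m$. This is immediate if $g$ is constant, and otherwise $L$ misses $\operatorname{int}K$. So suppose, for a contradiction, that $L\cap K=\{0\}$.

Then $f$ is negative definite on $L$. Let $S$ be the $f$-orthogonal complement of $L$. The hyperbolicity cone of $g$ is $C+L$, where $C\subset S$ is a proper cone containing $K\cap S$. Choose a functional $s_0$ that vanishes on $L$ and is positive on $C\setminus\{0\}$. Then $s_0\in\operatorname{int}K^*$. Note that $p$ is invariant under every $f$-orthogonal transformation of $L$.

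If $C\ne K\cap S$, apply the observation to $B=\operatorname{cl}(C\setminus K)$ and $s_0$. By the invariance, the maximizer satisfies $\phi(x)=s_0$, contradicting (12).

If $C=K\cap S$, then $L\ne\{0\}$, since otherwise $f$ would divide $g$. Choose $w\in L$ with $f(w)=-1$. Let $\lambda$ be the functional that equals $1$ at $w$ and vanishes on its $f$-orthogonal complement. For small $\delta>0$, we have $s:=s_0+\delta\lambda\in\operatorname{int}K^*$. Apply the observation in $S+\mathbb Rw$ to

$$
B=\{x+tw\mid x\in C,\ t\ge\sqrt{f(x)}\}.
$$

By the invariance, the maximizer is a solution of $\phi(x)=s$ outside $K$. This again contradicts (12). ∎

**Theorem 5.4.** *Let $p$ be a homaloidal boundary polynomial for a proper cone $K\subset\mathbb R^n$, $n\ge2$. If some nonzero boundary point has multiplicity at most $m$, then some extreme ray of $K$ has rank at most $m$. In particular, if $p$ is squarefree, then it has degree one along some extreme ray.*

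*Proof.* By Proposition 2.3(iv), it is enough to find a nonzero point of $K$ of rank at most $m$. We use induction on $n$.

The nonzero boundary points of multiplicity at most $m$ form a relatively open set. If they all lie on extreme rays, as happens for $n=2$, then Lemma 5.3 applies. Otherwise, choose such a point $y$ whose minimal face is not a ray, and let $z$ span an extreme ray of that face.

Let $\bar K$ be the proper cone of $p_z$ in the quotient by its lineality space. By Lemma 5.1,

$$
1\le m_{p_z}(y)=m_p(y)<m_p(z)=\deg p_z .
$$

So the image of $y$ is a nonzero boundary point of $\bar K$ of multiplicity at most $m$, and $2\le\dim\bar K<n$. By Lemma 5.2 and induction, some $\bar z$ spanning an extreme ray of $\bar K$ has rank $\rho\le m$.

We lift this ray to $K$. It is exposed by a nonzero $c$ in the relative boundary of $\bar K^*=K^*\cap z^\perp$. Put $G:=K\cap c^\perp$, a proper face containing $z$.

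By Corollary 4.4, the minimal face of $K^*$ containing $c$ equals $K^*\cap x^\perp$ for some $x\in G$. This face is strictly smaller than $\bar K^*$, so $x$ has a nonzero image in $\bar K$. Hence every $w\in\operatorname{ri}G$ maps to a positive multiple of $\bar z$.

Lemma 5.1 now gives

$$
m_p(w)=m_{p_z}(w)=d-r_p(z)-\rho.
$$

Therefore $\deg p^G=r_p(z)+\rho$, and $p^G$ has multiplicity $\rho\in[1,m]$ at $z$. Since $2\le\dim G<n$, induction applies to $p^G$. It yields a nonzero point of $G$ of rank at most $m$, and by Lemma 5.1 this point has the same rank for $p$.

If $p$ is squarefree, then a generic boundary point has multiplicity one, which gives the last assertion. ∎

## 6 Consequences for matrix cones

Let $\mathcal S^m$ be the space of real symmetric $m\times m$ matrices, and let $\mathcal S^m_+$ be the semidefinite cone.

**Corollary 6.1.** *Let $\mathcal L\subset\mathcal S^m$ be a subspace of dimension at least two that contains a positive definite matrix. Suppose that $-\log\det$ on $\mathcal L\cap\mathcal S^m_+$ has an explicit conjugate, or equivalently that the linear concentration model $\mathcal L$ has a rational maximum likelihood estimator. Then the orthogonal projection of $\mathcal S^m_+$ onto $\mathcal L$ is a hyperbolicity cone. If $\det|_{\mathcal L}$ is also squarefree, then $\mathcal L$ contains a matrix of rank one.*

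*Proof.* The projection is the dual cone of $\mathcal L\cap\mathcal S^m_+$ in $\mathcal L$, and the rank in (3) is the matrix rank. Apply Theorems 4.3 and 5.4. ∎

For the DNN cone $\mathcal D^m:=\{X\in\mathcal S^m_+\mid x_{ij}\ge0\}$, an elementary count shows how far every log-polynomial barrier is from having an explicit conjugate.

**Proposition 6.2.** *Let $m\ge2$. For every log-polynomial barrier on $\mathcal D^m$, the map $\phi$ has degree at least $2^{m(m-1)/2}$. In particular, the conjugate is not explicit.*

*Proof.* The boundary of $\mathcal D^m$ contains a Zariski-dense part of each of the irreducible hypersurfaces $\det X=0$ and $x_{ij}=0$, $i<j$. So $\prod_ip_i$ vanishes on all of them.

The signs of the off-diagonal entries divide the positive definite matrices into $2^{m(m-1)/2}$ nonempty open regions. For every positive definite $S$, the function $\prod_i|p_i(X)|^{a_i}\exp(-\langle S,X\rangle)$ has a maximizer inside each region, and there $\phi(X)=S$. Such matrices $S$ form an open set, so the bound holds for a generic fiber. ∎

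## 7 Concluding remarks

For log-polynomial barriers, the situation considered in [18] is unavoidable unless both the cone and its dual are hyperbolicity cones. A conjugate of the same form as the barrier occurs only on symmetric cones.

We have not obtained a list of all homaloidal boundary polynomials. Hyperbolicity of both cones is necessary but not sufficient, as nonsimplicial polyhedral cones show [6]. Theorem 5.4 supplies one variable that can be eliminated, but we do not prove that such eliminations can be continued to the end.

Our notion of explicitness excludes formulas with radicals. It also remains open whether the hyperbolicity theorem holds for every pair of conjugate barriers with rational gradients, without the form (1).
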